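\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\begin{document}

\title{Complexity of Optimal Coalitions in Cournot Games with Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a regulator who groups finitely many heterogeneous producers with uncertain capacities into coalitions, which then compete in a Cournot game with a shortfall penalty. When the joint distribution and the penalty are arbitrary inputs, we determine the exact approximation threshold of this problem for every differentiable concave price function with negative slope. Unless P$=$NP, no polynomial time algorithm has a better worst case ratio than the grand coalition, even on markets that admit an almost fully efficient partition. For affine prices the threshold is $3/4$ for welfare and $1/2$ for output. If in addition a normalized penalty is at most $L$, the best randomized ratio for welfare is $3/4+(\log L)^{-2+o(1)}$, unless NP$\,\subseteq\,$BPP. We then consider markets with bounded total capacity, a bounded penalty no smaller than the highest price, and a price function with Lipschitz slope. For independent or weakly correlated firms, a partition within an additive $\eps$ of the optimal welfare can be found with high probability, in time linear in the number of firms and from a number of samples that does not depend on it. A single common shock makes this task NP-hard. It becomes tractable again, under any dependence, if the number of coalitions is bounded or if the regulator may cap their commitments.
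\end{abstract}

\begin{IEEEkeywords}
Cournot Games, Coalitions, Efficiency, Approximation Algorithms, Electricity Markets
\end{IEEEkeywords}

\section{Introduction}

In a {\em Cournot game}, firms choose quantities and the price falls with their total output. Without uncertainty, the usual advice to a regulator is to keep the firms apart, since more competitors mean less market power. This advice changes when firms sell before they know what they can produce. A firm that pays for every undelivered unit offers cautiously, while a {\em coalition} can cover the shortfall of one member with the surplus of another.

Wind and solar producers in day-ahead electricity markets are in this position. They differ in size and location, and their outputs are correlated through the weather. The value of a coalition therefore depends on who is in it, and not only on how many members it has.

Zhang, Johari and Rajagopal \cite{ZJR} introduced a model of this tradeoff. They considered $N$ statistically identical firms, either independent or correlated in one of two specified ways, and bounded the welfare loss of $K$ equal groups by $O(1/K^2)+O(K/N)$. They left open the problem that a regulator actually faces: given a finite set of heterogeneous firms, compute the optimal coalitions. Their empirical study \cite{ZJR2} uses a greedy heuristic for this purpose.

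This paper determines how well the regulator's problem can be approximated. {\em First}, for arbitrary joint distributions and penalties, we find the exact threshold for every price function in the model of \cite{ZJR}. Unless P$=$NP, the best worst case guarantee available in polynomial time is that of the grand coalition. This remains so when every firm is small and some partition is almost fully efficient. More generally, if a firm may divide its capacity among $d$ coalitions, no polynomial time algorithm has a better guarantee than ignoring the data and creating $d$ equal shares of the whole industry.

{\em Second}, for affine prices, we quantify the role of the penalty. If the excess of the penalty over the highest price, relative to the monopoly output, is at most $L$, then the best randomized welfare ratio is $3/4+(\log L)^{-2+o(1)}$, unless NP$\,\subseteq\,$BPP. The algorithm compares the grand coalition with a random division into two groups. Its analysis shows that the grand coalition can be near its worst case only if the optimal equilibrium consists of many small commitments, and that a random half of the firms is then reliable.

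{\em Third}, we treat markets with bounded total capacity, a bounded penalty no smaller than the highest price, and a price function with Lipschitz slope. For weakly correlated firms of arbitrary sizes, we give a randomized additive approximation scheme that runs in time linear in $N$. The number of samples it needs does not depend on $N$. Weak and strong correlation lead to the same bounds in \cite{ZJR}, but here they separate. With one common shock, every nearly optimal partition may need $\Omega(N)$ coalitions, and finding one is NP-hard. A bound on the number of coalitions, or the power to cap commitments, restores the scheme under any dependence.

The efficiency of a {\em given} Cournot market is well studied; see, e.g., \cite{AR,JT}. The guarantee for equal shares that we use is essentially that of \cite{JT}, including the reduction to constant marginal costs. The welfare effects of individual mergers are analyzed in \cite{FS}. The construction for common shocks uses the observation of \cite{LO} that helping small firms can reduce welfare. There is also a large literature on generating coalition structures in cooperative games \cite{SL,AK}, and \cite{Yang} studies the complexity of acquisitions under a concentration index. In our problem the value of a partition is the welfare of an equilibrium, so it is not a sum of values of separate coalitions. We know of no earlier approximation threshold or scheme for it.

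Our lower bounds rest on known hardness results for rainbow coloring \cite{GL,BGL} and three-dimensional matching \cite{Kann}. Random division produces a logarithm for a similar reason in the domatic number problem \cite{FHKS}. Our schemes use grouping and rounding techniques from scheduling \cite{FJM,CK}. The new steps are the ones that connect these tools to Cournot equilibria.

Section \ref{sec:model} gives the model. Section \ref{sec:general} treats arbitrary distributions, and Section \ref{sec:bounded} treats bounded capacity. Section \ref{sec:oligopsony} transfers the results to uncertain demand, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Technical Preliminaries}\label{sec:model}

There are $N$ firms with nonnegative random capacities $X_1,\dots,X_N$. For a set $S$ of firms, write $X(S)=\sum_{i\in S}X_i$. A coalition $S$ that commits to a quantity $x$ pays a penalty $q>0$ per unit of shortfall, so its expected cost is
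\[
C_S(x)=q\,\E[(x-X(S))^+].
\]
We write $C$ for the cost of the grand coalition. Given a partition $S_1,\dots,S_K$, the coalitions simultaneously choose $x_k\ge0$. Coalition $k$ earns $p(y)x_k-C_{S_k}(x_k)$, where $y=\sum_kx_k$. The following assumption, taken from \cite{ZJR}, holds throughout.

\begin{assumption}\label{as:p}
The price function $p$ is concave and differentiable on $y\ge0$, with $p(0)>0$ and $p'(0^+)<0$.
\end{assumption}

We choose units so that $p(0)=1$ and $p(1)=0$. Thus $q$ is measured relative to the highest price, and the affine case is $p(y)=1-y$. Let $b(y)=-p'(y)$, $b_0=b(0)$ and $b_1=b(1)$.

It is useful to allow any convex, nondecreasing, $q$-Lipschitz costs $C_k$ with $C_k(0)=0$, together with {\em caps} $x_k\le u_k$, where $u_k\in[0,1]$. For a player without a cap we put $u_k=1$. For $y\in[0,1]$ define
\begin{equation}\label{eq:r}
r_k(y)=\arg\max_{0\le x\le u_k}\Big\{p(y)x-\frac{b(y)}2x^2-C_k(x)\Big\}.
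\end{equation}
The following characterization is standard \cite{SY}.

\begin{proposition}\label{prop:NE}
Each $r_k$ is continuous and nonincreasing. The game has a unique Nash equilibrium, given by $x_k=r_k(y)$, where $y\in[0,1)$ is the unique solution of $\sum_kr_k(y)=y$. Removing a cap that is not attained leaves the equilibrium unchanged.
\end{proposition}

The proof is given in Appendix \ref{app:NE}.

\subsection{Efficiency Ratio}

Let $U(y)=\int_0^yp(z)\,dz$. The {\em welfare} of a game is the value of $W=U(y)-\sum_kC_k(x_k)$ at its equilibrium. The system operator maximizes $U(y)-C(y)$. Let $y^*$ be the maximizer and $W^*$ the maximum. We assume $W^*>0$, which is equivalent to $C'(0^+)<1$. Since the positive part is subadditive, disjoint coalitions satisfy
\begin{equation}\label{eq:sub}
C_{S\cup T}(x+x')\le C_S(x)+C_T(x').
\end{equation}
Hence $W\le W^*$. The efficiency ratios for welfare and output are
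\[
r_W=W/W^*,\qquad r_O=\min\{1,\,y/y^*\}.
\]
The truncation keeps overproduction from counting as a gain.

\subsection{The Regulator's Problem}

The regulator chooses a partition to maximize $r_W$ or $r_O$. We write $\OPT$ for the largest welfare of a partition. The price function is fixed. The input consists of $q$ and a finite list of capacity vectors with their probabilities, all rational. An algorithm has {\em ratio} $\alpha$ if it always achieves at least $\alpha$ times the regulator's optimum. The {\em approximation threshold} is the supremum of the ratios of polynomial time algorithms.

We also consider a regulator with more freedom. In a {\em $d$-structure}, each firm divides its capacity in fixed proportions among at most $d$ coalitions, and the capacity of a coalition is the sum of the shares it receives. A $1$-structure is a partition. The bound $W\le W^*$ holds for all $d$-structures, with or without caps.

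\subsection{Perturbed Games}

A commitment is close to a quantile of capacity, and quantiles can be unstable. The quadratic term in \eqref{eq:r} nevertheless makes the equilibrium stable, with no assumption on densities.

\begin{lemma}\label{lem:stable}
Consider two games with the same players, with costs $C_k,\tilde C_k$ and caps $u_k,\tilde u_k$. Suppose $|C_k-\tilde C_k|\le\delta_k$ on $[0,\max(u_k,\tilde u_k)]$, and let
\[
E=\sum_k\Big(\sqrt{2\delta_k/b_0}+|u_k-\tilde u_k|\Big).
\]
Then the equilibria satisfy $|y-\tilde y|\le E$, $\sum_k|x_k-\tilde x_k|\le2E$, and $|W-\tilde W|\le(1+2q)E+\sum_k\delta_k$.
\end{lemma}

The proof is given in Appendix \ref{app:NE}.

\begin{remark}
Capacities in \cite{ZJR} have continuous densities. Adding independent smooth noise supported on $[0,\xi]$ to each firm changes every cost by at most $qN\xi$. By Lemma \ref{lem:stable}, an inverse polynomial $\xi$ has a negligible effect on every partition. Our hardness results therefore do not depend on the presence of atoms.
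\end{remark}

\section{Arbitrarily Correlated Firms}\label{sec:general}

We begin with an example in which efficiency depends on a global combinatorial property of the distribution.

\begin{example}\label{ex:cycle}
Let $p(y)=1-y$ and $q=N\ge3$, and place the firms on a cycle. A uniformly random pair of neighbors has capacity $1/2$ each, and all other firms have none. Total capacity is always $1$. If $N$ is even, alternate firms form two coalitions that face no risk, and $r_W=8/9$. If $N$ is odd, at most one coalition meets every pair of neighbors. Any other coalition has marginal cost at least $q/N=1$ and stays out of the market, so no partition has $r_W>3/4$.
\end{example}

\subsection{The Approximation Threshold}

For $c\in[0,1)$ let $U_c(y)=U(y)-cy$. Let $y_d(c)$ solve $p(y)-b(y)y/d=c$, and let $y_\infty(c)$ solve $p(y)=c$. These are the output of $d$ Cournot firms with constant marginal cost $c$ and the efficient output. Define
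\[
\alpha_W=\inf_{c}\frac{U_c(y_d(c))}{U_c(y_\infty(c))},\qquad
\alpha_O=\inf_{c}\frac{y_d(c)}{y_\infty(c)}.
\]
Both depend only on $p$ and $d$. For affine prices, $\alpha_W=1-1/(d+1)^2$ and $\alpha_O=d/(d+1)$.

The {\em equal share structure} has $d$ coalitions, each holding $1/d$ of every firm. For $d=1$ it is the grand coalition.

\begin{proposition}[cf.\ \cite{JT}]\label{prop:equal}
The equal share structure has $r_W\ge\alpha_W\ge 2d/(2d+1)$ and $r_O\ge\alpha_O\ge d/(d+1)$.
\end{proposition}

The proof is given in Appendix \ref{app:equal}. Our main result is that this guarantee cannot be improved.

\begin{theorem}\label{thm:main}
Fix $p$, an integer $d\ge1$ and $\eps\in(0,1)$. There is a penalty $q$ with the following property. Given an instance in which every $X_i\le\eps$ and some partition has $r_W\ge1-\eps$, it is NP-hard to find a $d$-structure with
\[
r_W\ge\alpha_W+\eps,
\]
even if caps may be imposed. The same statement holds for $r_O$ and $\alpha_O$. If $p$ is affine, every rational $q>1$ has this property.
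\end{theorem}

The full proof is in Appendix \ref{app:main}. It replaces the cycle of Example \ref{ex:cycle} by a hypergraph, and adds a scenario in which no firm produces. The probability of that scenario sets the marginal cost to the value that is worst for equal shares. Combining the theorem with Proposition \ref{prop:equal} gives the threshold.

\begin{corollary}\label{cor:main}
Unless P$=$NP, the approximation thresholds for $d$-structures are exactly $\alpha_W$ for welfare and $\alpha_O$ for output. For partitions and affine prices they are $3/4$ and $1/2$, and the grand coalition attains both.
\end{corollary}

The theorem applies to any procedure that can be simulated in polynomial time. This includes clustering by covariances and any polynomially long sequence of efficiently chosen mergers and splits.

\subsection{The Role of the Penalty}

In the hard instances, the penalty is large compared with the margins that firms can earn. To measure this for affine prices, let $y_G>0$ be the equilibrium output of the grand coalition, and define the {\em penalty index}
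\[
\lambda=(q-1)^+/y_G.
\]

\begin{theorem}\label{thm:log}
Let $p(y)=1-y$ and $L\ge2$. Consider welfare maximization over partitions, on instances with $\lambda\le L$. There are absolute constants $\beta_0,\beta_1>0$ such that:
\begin{enumerate}
\item Divide the firms into two groups by independent fair coin flips, and take the better of this partition and the grand coalition. With probability at least $1/2$, the welfare is at least $(3/4+\beta_0/\log^2L)\,\OPT$.
\item For every $\theta>0$ and every sufficiently large $L$, achieving the ratio $3/4+(\log L)^{-2+\theta}$ is NP-hard.
\item Under the Unique Games Conjecture, achieving the ratio $3/4+\beta_1/\log^2L$ is NP-hard for every sufficiently large $L$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:log}. The comparison in the first claim takes polynomial time, because the functions $r_k$ are piecewise linear. Informally, an algorithm can be sure of finding a second competitor only when the optimal market has about $\log L$ of them.

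For a fixed penalty, Theorems \ref{thm:main} and \ref{thm:log} show a jump at $q=1$. If $q\le1$ then $\lambda=0$, and a randomized algorithm beats $3/4$ by an absolute constant. For every rational $q>1$, beating $3/4$ by any constant is NP-hard.

\section{Markets with Bounded Capacity}\label{sec:bounded}

In the instances of Theorem \ref{thm:main}, each firm is rarely available and installed capacity far exceeds demand. We now exclude this.

\begin{assumption}\label{as:R}
The penalty satisfies $q\ge1$, and $p'$ is Lipschitz on $[0,1]$. The sizes $w_i=(\E[X_i^2])^{1/2}$ satisfy $\sum_iw_i\le R$ for a known $R\ge1$.
\end{assumption}

The last condition holds if total nameplate capacity is at most $R$ times the demand at price zero. Individual firms may still be as large as the market. The algorithms of this section need only independent samples of $(X_1,\dots,X_N)$, so the distribution need not be discrete. An evaluation of $U$, $p$ or $p'$ counts as one operation.

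\begin{definition}
A {\em sampling scheme} takes $\eps\in(0,1)$, draws $m$ samples, and performs $O(Nm)+2^{m'}$ arithmetic operations. With probability at least $0.99$, it returns a solution whose value is within an additive $\eps$ of the optimum. Here $m$ and $m'$ are polynomial in $1/\eps$ and the stated parameters. They may depend on $p$, but not on $N$.
\end{definition}

Since $\OPT\ge2W^*/3$, such a scheme also gives a welfare ratio close to $1$ whenever $W^*$ is bounded away from zero.

\subsection{A Bounded Number of Coalitions}

\begin{theorem}\label{thm:K}
Under Assumption \ref{as:R}, and for any joint distribution, there is a sampling scheme with parameters $K,q,R$ for maximizing welfare over partitions into at most $K$ coalitions. The same holds for the output $y$, and also when the regulator chooses caps together with the partition.
\end{theorem}

The proof is given in Appendix \ref{app:K}. The bound on capacity cannot be dropped. Without it, the proof of Theorem \ref{thm:main} with $K=2$, affine prices and a constant $q$ shows that it is NP-hard to exceed welfare $3/8$ when two coalitions attain $4/9$.

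\subsection{Weakly Correlated Firms}

We call the firms {\em weakly correlated} with constant $A\ge1$ if
\begin{equation}\label{eq:weak}
\mathrm{Var}(X(S))\le A\sum_{i\in S}w_i^2\quad\text{for every }S.
\end{equation}
Independent firms satisfy this with $A=1$. It also holds if the absolute row sums of the correlation matrix are at most $A$. For such firms the number of coalitions need not be restricted.

\begin{theorem}\label{thm:weak}
Suppose Assumption \ref{as:R} and \eqref{eq:weak} hold. Then some partition into at most $\mathrm{poly}(A,q,R,1/\eps)$ coalitions has welfare at least $\OPT-\eps$. Consequently there is a sampling scheme with parameters $A,q,R$ for maximizing welfare over all partitions.
\end{theorem}

The proof is given in Appendix \ref{app:merge}.

\subsection{Strongly Correlated Firms}

One might expect Theorem \ref{thm:weak} to hold without \eqref{eq:weak}, since merging tiny coalitions lowers their costs and creates almost no market power. This is false. Pooling can induce small firms to offer expensive units, and these displace cheap units of a dominant firm. The regulator may then prefer to keep the small firms only partly pooled.

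\begin{theorem}\label{thm:shock}
Let $p(y)=1-y$. There are constants $q$ and $\eps_0>0$ such that finding a partition with welfare at least $\OPT-\eps_0$ is NP-hard on a family of instances with the following properties:
\begin{enumerate}
\item Assumption \ref{as:R} holds with $R=2$. One firm has constant capacity $1$, and the others have capacity $O(1/N)$.
\item Conditional on a shock with four values, the firms are weakly correlated with an absolute constant $A$.
\item Every partition with welfare at least $\OPT-\eps_0$ has $\Omega(N)$ coalitions.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:shock}. In these instances, small coalitions serve to limit supply. If the regulator can limit supply directly, the difficulty disappears.

\begin{theorem}\label{thm:caps}
Suppose Assumption \ref{as:R} holds and the regulator may impose caps. For any joint distribution, $O(1/\eps)$ capped coalitions come within $\eps$ of the largest welfare of any partition with caps. Consequently there is a sampling scheme with parameters $q,R$ for this problem. Its welfare guarantee is at least $\OPT-\eps$.
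\end{theorem}

The proof is given in Appendix \ref{app:merge}.

\section{Cournot Oligopsony}\label{sec:oligopsony}

In the oligopsony of \cite{ZJR}, $X_i$ is the random demand of firm $i$. A coalition that buys $x$ earns $\E[\min(x,X(S))]-x\hat p(y)$. Here $\hat p$ is convex and differentiable, with $\hat p'(0^+)>0$ and $0<\hat p(0)<1$. Theorem 3 of \cite{ZJR} identifies the payoffs and welfare of this game with those of the oligopoly with price $1-\hat p$ and unit penalty. In our units the penalty is $q=1/(1-\hat p(0))$, which always exceeds $1$. This gives the following.

\begin{corollary}
For every affine $\hat p$ as above with rational coefficients, the approximation thresholds for partitions of buyers are $3/4$ for welfare and $1/2$ for quantity, unless P$=$NP. For general $\hat p$, Theorems \ref{thm:K}, \ref{thm:weak} and \ref{thm:caps} apply whenever the equivalent oligopoly satisfies their assumptions.
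\end{corollary}

\section{Conclusion}\label{sec:con}

We studied the computation of optimal coalitions among finitely many heterogeneous firms. For arbitrary distributions and penalties, the grand coalition has the best worst case ratio attainable in polynomial time, unless P$=$NP. Under Assumption \ref{as:R}, with bounded $q$ and $R$, nearly optimal coalitions can be found from a number of samples independent of $N$ in three cases: weak correlation, a bounded number of coalitions, and capped commitments.

Two questions remain. {\em First}, our schemes take time exponential in a power of $1/\eps$, and our constants are far from practical. We do not know whether time polynomial in $1/\eps$ is possible for independent firms. {\em Second}, the exact threshold for $q\le1$ is unknown, even for affine prices.

\appendices

\section{Proofs of Proposition \ref{prop:NE} and Lemma \ref{lem:stable}}\label{app:NE}

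\begin{proof}[Proof of Proposition \ref{prop:NE}]
The objective in \eqref{eq:r} is strictly concave in $x$ and jointly continuous, so $r_k$ is continuous. The marginal revenue $p(y)-b(y)x$ decreases in $y$, so $r_k$ is nonincreasing. Also $r_k(1)=0$. Hence $\sum_kr_k(y)-y$ has exactly one zero, and it lies in $[0,1)$.

If $y\ge1$, a player with $x_k>0$ gains by reducing $x_k$, so every equilibrium has $y<1$. Each payoff is concave in the player's own quantity, and its first order condition is the same as that of \eqref{eq:r}. Thus a profile is an equilibrium if and only if $x_k=r_k(y)$ for every $k$. A cap that is not attained does not enter these conditions.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
The objective in \eqref{eq:r} falls by at least $b_0t^2/2$ at distance $t$ from its maximizer. Apply this to both costs with the cap $u_k$, and add the two inequalities. The distance $t$ between the maximizers then satisfies $b_0t^2\le2\delta_k$. Changing the cap moves a maximizer by at most $|u_k-\tilde u_k|$. Therefore $\sum_k|x_k-\tilde r_k(y)|\le E$. Now
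\[
\sum_k\tilde r_k(y)-y=\sum_k\big(\tilde r_k(y)-\tilde r_k(\tilde y)\big)+(\tilde y-y).
\]
The left side has absolute value at most $E$, and all terms on the right have the same sign. This gives the first two bounds. The third follows because $U$ is $1$-Lipschitz on $[0,1]$ and the costs are $q$-Lipschitz.
\end{proof}

\section{Proof of Proposition \ref{prop:equal}}\label{app:equal}

\begin{proof}
Each coalition has cost $C(dx)/d$. The equilibrium is symmetric, and its output $y$ is positive because $C'(0^+)<1$. By the first order condition, $c=p(y)-b(y)y/d$ is a subgradient of $C$ at $y$. Thus $c\in[0,1)$ and $y=y_d(c)$.

Let $\rho=cy-C(y)$. Convexity gives $C(z)\ge cz-\rho$ for all $z\ge0$, and $z=0$ gives $\rho\ge0$. Hence
\[
W=U_c(y_d(c))+\rho,\qquad W^*\le U_c(y_\infty(c))+\rho,
\]
so $r_W\ge\alpha_W$. Beyond $y_\infty(c)$, the slope of $C$ is at least $c$ and the price is below $c$. So $y^*\le y_\infty(c)$ and $r_O\ge\alpha_O$.

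Finally, fix any $c$ and let $g=p(y_d)-c=b(y_d)y_d/d$. Since $p$ lies below its tangent at $y_d$, we have $y_\infty-y_d\le y_d/d$ and $U_c(y_\infty)-U_c(y_d)\le gy_d/(2d)$. Also $U_c(y_d)\ge gy_d$. The numerical bounds follow.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

A {\em weighted hypergraph} has probability weights on its vertices and on its edges. A coloring of the vertices is {\em rainbow} if every edge contains every color. We use the case $Q=2$ of the following result of Guruswami and Lee.

\begin{proposition}[Theorem 1.1 in \cite{GL}]\label{prop:GL}
For every integer $K\ge2$ and every $\sigma>0$ there is $\delta\in(0,1)$ such that it is NP-hard to distinguish the following kinds of weighted hypergraphs, whose edges have at most $2K$ vertices.
\begin{itemize}
\item YES: there is a rainbow coloring with $K$ colors.
\item NO: every vertex set of weight at least $\sigma$ contains edges of total weight at least $\delta$.
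\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We treat welfare first. By continuity there is a rational $c\in[0,1)$ with
\begin{equation}\label{eq:c}
U_c(y_d(c))<(\alpha_W+\eps)\,U_c(y_\infty(c)).
\end{equation}
Choose $K\ge\max(d+1,1/\eps)$, and take $\delta$ from Proposition \ref{prop:GL} with $\sigma=1/(d+1)$. Choose a rational $q$ with
\begin{equation}\label{eq:q}
c+(q-c)\delta\ge1.
\end{equation}
Given a hypergraph, create one firm for each vertex. With probability $c/q$, all capacities are zero. Otherwise an edge $e$ is drawn according to its weight. The firms in $e$ then have capacity $1/K$, and the others have none. Every coalition has marginal cost at least $c$.

{\em YES instances admit an efficient partition.} Outside the zero scenario, each color class has capacity at least $1/K$. Its cost is therefore $cx$ on $[0,1/K]$, and $C(y)=cy$ on $[0,1]$. So $y^*=y_\infty(c)$ and $W^*=U_c(y_\infty(c))$. The commitments $y_K(c)/K<1/K$ satisfy the first order conditions of the color classes. By the numerical bounds of Proposition \ref{prop:equal}, with $K$ in place of $d$, this partition has $r_W,r_O\ge K/(K+1)\ge1-\eps$.

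{\em Efficiency requires many viable coalitions.} The members of a coalition are the firms in which it holds a positive share. Call the coalition {\em viable} if a random edge misses all its members with probability less than $\delta$. By \eqref{eq:q}, a coalition that is not viable has marginal cost at least $1$ and commits nothing.

With or without caps, a coalition with $x_k>0$ satisfies $p(y)-b(y)x_k\ge c$. Suppose at most $d$ coalitions are viable and $y>0$. Then some $x_k\ge y/d$, so $p(y)-b(y)y/d\ge c$. Hence
\begin{equation}\label{eq:few}
y\le y_d(c),\qquad W\le U_c(y)\le U_c(y_d(c)).
\end{equation}
These bounds also hold if $y=0$. By \eqref{eq:c}, on a YES instance any structure with $r_W\ge\alpha_W+\eps$ has more than $d$ viable coalitions.

{\em NO instances have at most $d$ viable coalitions.} Take any $d+1$ coalitions of a $d$-structure. Every firm is absent from at least one of them. So for one of them, the absent firms have weight at least $1/(d+1)$. These firms contain edges of total weight at least $\delta$, and that coalition is not viable.

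We can thus distinguish YES from NO by running the supposed algorithm for its polynomial time bound and counting the viable coalitions in its output. For output, choose $c$ with $y_d(c)<(\alpha_O+\eps)y_\infty(c)$ and use the first bound in \eqref{eq:few}.

If $p$ is affine, neither ratio depends on $c$. Given any rational $q>1$, we may then satisfy \eqref{eq:q} by taking $c$ close to $1$.
\end{proof}

\section{Proof of Theorem \ref{thm:log}}\label{app:log}

\begin{proof}
\textit{Proof of Claim 1.} We first rescale the game. Let $a=2y_G$ and $c=1-a$, so that $c$ is a subgradient of $C$ at $y_G$. Let $\kappa=(q-c)/a\le1+L/2$. For a nonnegative random variable $Z$ define
\[
D_Z(x)=\kappa x-\frac qa\,\E[\min(x,Z)].
\]
This function is convex, vanishes at $0$, and does not increase when $Z$ increases. Put $Z_i=X_i/a$ and $D_S=D_{Z(S)}$. Then $C_S(ax)=cax+a^2D_S(x)$. Measure quantities in units of $a$ and payoffs in units of $a^2$. A coalition now earns $(1-y)x-D_S(x)$, and welfare is $y-y^2/2-\sum_kD_{S_k}(x_k)$.

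The function $D$ of the grand coalition is minimized at $1/2$. Write $D(1/2)=-\rho$, where $\rho\ge0$. The grand coalition has welfare $3/8+\rho$, and $D_S\ge D\ge-\rho$ for every $S$.

Let $\eta=\beta_0/\log^2L$, where $\beta_0$ is a sufficiently small constant. We may assume
\begin{equation}\label{eq:bad}
3/8+\rho<(3/4+\eta)\,\OPT,
\end{equation}
since otherwise the grand coalition suffices.

{\em The optimal equilibrium has small commitments.} Let $x_k$ and $y$ be the equilibrium quantities of an optimal partition. By \eqref{eq:sub}, $\Delta=\rho+\sum_kD_{S_k}(x_k)$ is nonnegative. We have
\[
\OPT=1/2+\rho-\Gamma,\qquad \Gamma=(1-y)^2/2+\Delta.
\]
Substitution in \eqref{eq:bad} gives $(1/4-\eta)\rho+3\Gamma/4<\eta/2$. For $\eta\le1/8$ it follows that
\[
\rho\le4\eta,\qquad\Delta\le\eta,\qquad|1-y|\le2\sqrt\eta.
\]
In particular $y\ge0.9$ for small $\beta_0$. If $x_k>0$, then $1-y-x_k$ is a subgradient of $D_{S_k}$ at $x_k$. Hence
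\[
-\rho\le D_{S_k}(x_k)\le x_k(1-y-x_k).
\]
Therefore $x_k\le|1-y|+\sqrt\rho\le h$, where $h=4\sqrt\eta$.

{\em Capacities can be truncated.} Let $Y_i=\min(Z_i,h)$ and $Y=\sum_iY_i$. Since $x_k\le h$,
\[
\sum_k\min(x_k,Z(S_k))\le\min(y,Y).
\]
Thus $D_Y(y)\le\sum_kD_{S_k}(x_k)\le\eta$, and convexity gives $D_Y(0.9)\le\eta$. Also $D_Y(0.4)\ge-\rho\ge-4\eta$, which implies
\begin{equation}\label{eq:mass}
\frac qa\Pr(Y>0.4)\le\kappa+10\eta\le2L.
\end{equation}

{\em A random half is reliable.} Let $S$ contain each firm independently with probability $1/2$, and fix a realization of the capacities. If $Y\le0.4$, then $\E_S[\min(0.4,Y(S))]=Y/2$. If $Y>0.4$, Hoeffding's inequality and $\sum_iY_i^2\le hY$ give
\[
\Pr\nolimits_S\big(Y(S)<4Y/9\big)\le e^{-Y/(162h)}\le e^{-1/(405h)}.
\]
In both cases,
\begin{align*}
\E_S[\min(0.4,Y(S))]\ge{}&\tfrac49\min(0.9,Y)\\
&-0.4\cdot\mathbf 1\{Y>0.4\}\,e^{-1/(405h)}.
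\end{align*}
Average over the capacities, and use $Z(S)\ge Y(S)$ and \eqref{eq:mass}. This gives
\[
\E_S[D_S(0.4)]\le\tfrac49D_Y(0.9)+Le^{-1/(405h)}.
\]
The nonnegative variable $D_S(0.4)+\rho$ therefore has mean at most
\[
\zeta=5\eta+L^{\,1-1/(1620\sqrt{\beta_0})}.
\]
As $\beta_0\to0$, $\zeta$ tends to $0$ uniformly in $L\ge2$.

By Markov's inequality, with probability at least $3/5$ both $D_S(0.4)$ and $D_{S^c}(0.4)$ are at most $5\zeta$. Since $N\ge0.9/h\ge5$, one of the two groups is empty with probability at most $1/16$. So with probability at least $1/2$, both groups are nonempty and, by convexity, $|D_S|,|D_{S^c}|\le5\zeta$ on $[0,0.4]$.

In the original units, both costs are then within $5\zeta a^2$ of $cx$ on $[0,0.4a]$. Two firms with cost $cx$ commit $a/3$ each. Apply Lemma \ref{lem:stable} with caps $0.4a$. The commitments of $S$ and $S^c$ are $a(1/3+O(\sqrt\zeta))$, so the caps are not attained and can be removed. The rescaled welfare is at least $4/9-O(\sqrt\zeta)$, while $\OPT\le1/2+4\eta$. For small $\beta_0$, their ratio exceeds $3/4+\eta$.

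\textit{Proof of Claim 2.} We amplify Proposition \ref{prop:GL} by the classical hypergraph product of Abbott and Moser \cite{AM}. Fix $k$ with $2\log k/\log(2k)>2-\theta$. Call a hypergraph {\em $\delta$-inseparable} if, for every vertex set $S$, a random edge $e$ satisfies
\[
\Pr(e\subseteq S)\ge\delta\quad\text{or}\quad\Pr(e\cap S=\emptyset)\ge\delta.
\]
By Proposition \ref{prop:GL} with $\sigma=1/2$, there is $\delta$ for which it is NP-hard to tell whether a hypergraph $H$ has a rainbow $k$-coloring or is $\delta$-inseparable. The edges of $H$ have at most $2k$ vertices, and we may take $1/\delta\ge2$ to be an integer.

Let $H$ have vertex set $V$, and put $H_1=H$. Define $H_{t+1}$ on $V\times V^t$ as follows. Draw an edge $e$ of $H$ and independent edges $f_v$ of $H_t$ for $v\in e$. The resulting edge is $\bigcup_{v\in e}\{v\}\times f_v$. For fixed $t$, $H_t$ has polynomial size. If $H$ has a rainbow $k$-coloring, then coloring by tuples of colors is a rainbow $k^t$-coloring of $H_t$.

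Suppose $H$ is $\delta$-inseparable and $H_t$ is $\delta_t$-inseparable. Given $S\subseteq V\times V^t$, let $S_v$ be its fiber over $v$. Let $I$ be the set of $v$ with $\Pr(f_v\subseteq S_v)\ge\delta_t$. For $v\notin I$ we have $\Pr(f_v\cap S_v=\emptyset)\ge\delta_t$. Applying the inseparability of $H$ to $I$ shows that $H_{t+1}$ is $\delta\delta_t^{2k}$-inseparable. By induction, $H_t$ is inseparable with parameter
\[
\delta^{1+2k+\dots+(2k)^{t-1}}\ge\delta':=\delta^{(2k)^t}.
\]

Now apply the construction of Appendix \ref{app:main} to $H_t$, with $c=0$, $K=k^t$ and $q=1/\delta'$, and define viability using $\delta'$. In the inseparable case, two disjoint coalitions cannot both be viable. In the rainbow case, $y_G=1/2$, $\lambda\le2q$, and $\OPT\ge\frac12(1-(K+1)^{-2})$. An algorithm with ratio $3/4+1/K^2$ then obtains welfare above $3/8$. By \eqref{eq:few}, it returns two viable coalitions, so it distinguishes the two cases.

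Take the largest $t$ with $2q\le L$. Then $K=\Omega\big((\log L)^{\log k/\log(2k)}\big)$, with a constant depending only on $k$. Hence $1/K^2\le(\log L)^{-2+\theta}$ for large $L$.

\textit{Proof of Claim 3.} Let $r\ge4$ be a perfect square, $K=r-\sqrt r$ and $\xi>0$. Consider $r$-uniform hypergraphs with a $K$-coloring in which all but a fraction $\xi$ of the edges contain every color. By Theorem 1.5 of \cite{BGL}, under the Unique Games Conjecture it is NP-hard to $2$-color them with at most a fraction $2^{-r}$ of the edges monochromatic.

Use the same construction with $c=0$, $\delta=2^{-r-1}$ and $q=1/\delta$. Each color class has cost at most $q\xi x$ on $[0,1/K]$, and $C(x)\le q\xi x$ on $[0,1]$. For small $\xi$ we have $y_G\ge1/3$. By Lemma \ref{lem:stable} with caps $1/K$, the welfare of the color classes tends to $\frac12(1-(K+1)^{-2})$ as $\xi\to0$. So for small $\xi$, an algorithm with ratio $3/4+1/K^2$ again returns two viable coalitions. Coloring by membership in one of them leaves less than a fraction $2\delta=2^{-r}$ of the edges monochromatic. The largest square $r$ with $3\cdot2^{r+1}\le L$ gives $K=\Omega(\log L)$.
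\end{proof}

\section{Proof of Theorem \ref{thm:K}}\label{app:K}

\begin{proof}
Since $q\ge1$, an empty coalition commits nothing. We may therefore work with exactly $K$ coalitions, some possibly empty. Let $\eta\in(0,1)$ be chosen below, and draw $m=\lceil(1600R/\eta)^2\rceil$ samples. Let $v_i\in\mathbb R_+^m$ list the sampled capacities of firm $i$, and let $v(S)=\sum_{i\in S}v_i$. For $z\in\mathbb R_+^m$ put
\[
\hat C_z(x)=\frac qm\sum_{j=1}^m(x-z_j)^+.
\]
Then $|\hat C_z-\hat C_{z'}|\le q\|z-z'\|_\infty$.

{\em Sampling.} Let $\sigma_j$ be independent random signs. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT}, applied to the $1$-Lipschitz map $t\mapsto t^+$, each lose a factor $2$. They give
\begin{align*}
&\E\sup_{S,\;x\in[0,1]}|C_S(x)-\hat C_{v(S)}(x)|\\
&\quad\le\frac{4q}m\,\E\sup_{S,\,x}\Big|\sum_j\sigma_j\big(x-v(S)_j\big)\Big|\\
&\quad\le\frac{4q}m\Big(\E\Big|\sum_j\sigma_j\Big|+\sum_i\E\Big|\sum_j\sigma_jv_{ij}\Big|\Big)\\
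&\quad\le4q(1+R)/\sqrt m.
\end{align*}
Let $s_i=\|v_i\|_\infty$ be the {\em weight} of firm $i$, so that $\E\sum_is_i\le mR$. By Markov's inequality, with probability at least $0.99$ the supremum is at most $q\eta$ and $\sum_is_i\le H:=200mR$. We assume both bounds. If the second fails, the algorithm returns the grand coalition.

{\em Grouping.} The {\em type} of firm $i$ is $v_i/s_i$ with its entries rounded down to multiples of $\eta/H$. It is zero if $s_i=0$. There are at most $T=\lceil H/\eta+1\rceil^m$ types. Replace $v_i$ by $s_i$ times its type. This changes every $v(S)$ by at most $\eta$ in the maximum norm.

Let $\tau=\eta/T$. Each firm of weight above $\tau$ is a {\em block} by itself. Within each type, pack the remaining, light firms greedily into blocks of weight in $(\tau,2\tau]$, with at most one lighter block left over. There are at most $B=\lceil H/\tau\rceil+T$ blocks.

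Every partition of the firms is close to a partition of the blocks. To see this, leave the heavy firms where they are. For a given type, let $a_k$ be the weight of its light firms in coalition $k$. Lay the blocks formed from these firms end to end, and move each point $a_1+\dots+a_k$ to the nearest block boundary. Give coalition $k$ the blocks between its two points. Its weight of this type changes by at most $2\tau$. Over all types, its vector changes by at most $2\tau T=2\eta$.

{\em Enumeration.} Round the entries of each block vector down to multiples of $\eta/B$. This changes any sum of blocks by at most $\eta$. The {\em state} of an assignment of blocks is the $K$-tuple of its rounded sums. There are at most
\[
(HB/\eta+1)^{Km}=2^{O(Km^2\log(H/\eta))}
\]
states. Dynamic programming over the blocks lists the reachable states and stores one assignment for each. A state $(z^1,\dots,z^K)$ defines a game with costs $\hat C_{z^k}$.

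The true costs of a stored assignment are within $3q\eta$ of the costs of its state. The true costs of any partition into $K$ coalitions are within $5q\eta$ of those of some reachable state. If caps are allowed, we also enumerate them on a grid of mesh $\eta$. By Lemma \ref{lem:stable}, each of these approximations changes welfare and output by $O(Kq^{3/2}\sqrt\eta)$. This is at most $\eps/4$ when $\eta$ is a small multiple of $\eps^2/(K^2q^3)$.

The algorithm evaluates every listed game to accuracy $\eps/4$ and returns the assignment of the best one. Its total error is at most $\eps$. The evaluation is by bisection on $y$. Each $r_k(y)$ can be computed exactly because the costs are piecewise linear. Each $r_k$ is Lipschitz because $p$ and $b$ are Lipschitz and $b\ge b_0$. Reading the samples, sorting the types by radix sort and forming the blocks take $O(Nm)$ operations, plus a term independent of $N$. The remaining work is $2^{\mathrm{poly}(K,q,R,1/\eps)}$, plus $O(N)$ to write the answer.
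\end{proof}

\section{Proofs of Theorems \ref{thm:weak} and \ref{thm:caps}}\label{app:merge}

Both proofs replace many coalitions by a few, using the following comparison.

\begin{lemma}\label{lem:replace}
Consider a game with equilibrium output $y$ and welfare $W$. Remove some players, whose equilibrium commitments total $s$ and whose costs total $\Gamma$. Add new players with costs $G_j$, and let $t_j\le\gamma$ be feasible commitments for them with $\sum_jt_j\le1$. Suppose the new game has output $y'\le y$, and put $P=p(y')$. Then its welfare satisfies
\[
W'-W\ge\sum_j\big(Pt_j-G_j(t_j)\big)-(Ps-\Gamma)-\frac{b_1\gamma}2.
\]
\end{lemma}

\begin{proof}
Concavity gives $U(y')-U(y)\ge P(y'-y)$. So $W'-W$ is at least the change in total profit, with both profiles valued at the price $P$.

A retained player has $x_k'=r_k(y')\ge x_k$. By \eqref{eq:r} at $y'$,
\[
\big(Px_k'-C_k(x_k')\big)-\big(Px_k-C_k(x_k)\big)\ge\frac{b(y')}2\big(x_k'^2-x_k^2\big)\ge0.
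\]
Again by \eqref{eq:r}, new player $j$ has profit at least $Pt_j-G_j(t_j)-b_1t_j^2/2$. The removed players had total profit $Ps-\Gamma$. Summing, and using $\sum_jt_j^2\le\gamma$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Let $J=\lceil2b_1R/\eps\rceil$, and let $\tau\le R/J$ be chosen below. In an optimal partition, retain the coalitions that contain a firm with $w_i>\tau$. There are at most $R/\tau$ of them. Let $F$ be the union of the other coalitions, with total commitment $s$ and total cost $\Gamma$, and let $\mu=\E[X(F)]$. By \eqref{eq:sub}, Jensen's inequality and $q\ge1$, we have $\Gamma\ge(s-\mu)^+$.

Divide $F$ greedily into $J$ groups $F_j$ with $\sum_{i\in F_j}w_i\le R/J+\tau$. Their means $\mu_j$ are at most $2R/J$. First give group $j$ the artificial cost $G_j(x)=q(x-\mu_j)^+$. Since $q\ge1$, it commits at most $\mu_j$ and incurs no cost. Let $y'$ and $W'$ refer to this game.

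If $y'\ge y$, the retained coalitions commit no more than before. Then $U$ has not fallen and total cost has not risen, so $W'\ge\OPT$. If $y'<y$, apply Lemma \ref{lem:replace} with $t_j=\min(1,s/\mu)\mu_j$, taking $t_j=0$ if $\mu=0$. Since $P\le1$,
\[
P\sum_jt_j=P\min(s,\mu)\ge Ps-(s-\mu)^+\ge Ps-\Gamma.
\]
Hence $W'\ge\OPT-b_1R/J\ge\OPT-\eps/2$.

Now restore the true costs. By \eqref{eq:weak},
\[
|C_{F_j}-G_j|\le q\,\E|X(F_j)-\mu_j|\le q\sqrt{A\tau R}.
\]
If $A\tau R\le1$, Lemma \ref{lem:stable} shows that welfare changes by $O(Jq^{3/2}(A\tau R)^{1/4})$. This is at most $\eps/2$ for some $\tau$ with $1/\tau$ polynomial in $A,q,R,1/\eps$. The resulting partition has at most $R/\tau+J$ coalitions. The scheme follows from Theorem \ref{thm:K}, after halving $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:caps}]
Take any partition with caps, and let $\gamma=\eps/b_1$. Retain the coalitions with $x_k>\gamma$, together with their caps. There are at most $1/\gamma$ of them. Merge the others greedily into at most $1/\gamma+1$ groups, each with total former commitment $t_j\le2\gamma$. Give group $j$ the cap $t_j$.

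At the old output $y$, the responses \eqref{eq:r} in the new game sum to at most $y$. Therefore $y'\le y$. Also $\sum_jt_j=s$, and \eqref{eq:sub} gives $\sum_jG_j(t_j)\le\Gamma$. By Lemma \ref{lem:replace}, $W'\ge W-\eps$. The scheme follows from Theorem \ref{thm:K} with caps, after halving $\eps$.
\end{proof}

\section{Proof of Theorem \ref{thm:shock}}\label{app:shock}

\begin{proof}
We are given $n$ elements and a list of triples, with each element in at least one and at most three triples. Let $\nu$ be the largest number of disjoint listed triples. For some constant $\theta_0\in(0,1)$, finding $(1-\theta_0)\nu$ disjoint listed triples is NP-hard \cite{Kann,ALMSS}. Each triple meets at most six others, so $\nu\ge n/21$.

{\em Construction.} Let $M=2^{29}$, $u=1/(100Mn)$ and $q=0.3+2^{22}+2^{21}$. There is one large firm with capacity $1$, and one small firm for each element. The shock takes the values $0,1,2,3$ with probabilities $0.2/q$, $0.1/q$, $2^{22}/q$ and $2^{21}/q$. The small firms have the following capacities.
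\begin{itemize}
\item Shock $0$: all capacities are $0$.
\item Shock $1$: all capacities are $u$.
\item Shock $2$: each firm is {\em low}, with capacity $u$, with probability $2^{-8}$. Otherwise it has capacity $Mu$.
\item Shock $3$: each firm is {\em marked} with probability $1/2$. A marked firm has capacity $0$ unless it lies in a listed triple whose members are all marked. All remaining firms have capacity $Mu$.
\end{itemize}
We make the choices of low firms and of marked firms $21$-wise independent. To do so, we read them from the values of a random polynomial of degree at most $20$ over a field of characteristic $2$ and size $O(n)$. The list of scenarios then has polynomial size.

Property 1 holds because $nMu=0.01$. Under shock $2$ the capacities are pairwise independent. Under shock $3$ each capacity depends on at most seven marks, so it is correlated with at most $49$ capacities. This gives Property 2.

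{\em Welfare.} The coalition of the large firm has zero cost on $[0,1]$, so it commits $1-y$. Every other coalition $S$ commits $x_S\le Mu|S|$, because $q\ge1$. Their total $s$ is at most $0.01$, and $y=(1+s)/2$. Let $\phi_S(t)=q\Pr(X(S)\le t)$ be the marginal cost of $S$. Since $U(y)=3/8+s/4-s^2/8$,
\begin{align*}
W&=\frac38-\frac{s^2}8+\sum_Sg(S),\\
g(S)&=\int_0^{x_S}\Big(\frac14-\phi_S(t)\Big)dt,
\end{align*}
where the sum is over coalitions of small firms. For $0\le x\le0.01$, the marginal revenue $1-y-x$ in \eqref{eq:r} lies in $[0.485,0.5]$. We consider three kinds of coalition.

First, let $S$ be a listed triple. Under shock $3$ it has capacity at least $Mu$. Thus $\phi_S=0.2$ on $[0,3u)$, and $\phi_S(3u)=0.3+2^{22}2^{-24}=0.55$. So $x_S=3u$ and $g(S)=0.15u$.

Second, let $S$ be any other set of at most three firms. Under shock $3$, its capacity is zero if its members are marked and all other members of listed triples meeting $S$ are unmarked. This event specifies at most $21$ marks. Hence $\phi_S(0)\ge1$, and $x_S=g(S)=0$.

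Third, let $|S|=\ell\ge4$. We claim that $g(S)\le0$. This is clear if $\phi_S(0)\ge1/4$. Otherwise, shock $3$ contributes less than $0.05$ to $\phi_S(0)$. We bound $\phi_S(t)$ for $t<2\ell u$.
\begin{itemize}
\item Shocks $0$ and $1$ contribute at most $0.3$.
\item Under shock $2$, $X(S)<2\ell u$ requires at least $j=\lfloor3\ell/4\rfloor+1$ low firms. Here $j\ge4$ and $\ell-i\le2(j-i)$ for $0\le i\le3$. By Markov's inequality for the number of low quadruples, the probability is at most $2^{-32}\binom\ell4/\binom j4\le2^{-28}$. The contribution is at most $2^{-6}$.
\item Under shock $3$, if $2\ell\le M$, then $X(S)<2\ell u$ means $X(S)=0$. This contributes less than $0.05$. If $2\ell>M$, it requires fewer than $\ell/4$ unmarked firms. By Chebyshev's inequality, this has probability at most $4/\ell<8/M$ and contributes at most $2^{-5}$.
\end{itemize}
Thus $\phi_S<0.4$ on $[0,2\ell u)$, and $x_S\ge2\ell u$. But $\phi_S\ge0.2$ everywhere, and $\phi_S\ge0.3$ from $\ell u$ onward. Therefore
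\[
g(S)\le0.05\,\ell u-0.05\,(x_S-\ell u)\le0.
\]

{\em Conclusion.} Suppose exactly $k$ coalitions of a partition are listed triples. Then $s\ge3uk$, so
\[
W\le3/8+G(k),\qquad G(k)=0.15\,uk-(3uk)^2/8.
\]
Equality holds if all other firms are singletons. On $[0,n]$ we have $G'\ge0.14u$, so $\OPT=3/8+G(\nu)$. If $W\ge\OPT-\eps_0$, then $0.14u(\nu-k)\le\eps_0$. Since $u\nu\ge1/(2100M)$,
\[
k\ge(1-15000M\eps_0)\,\nu.
\]
Take $\eps_0=\theta_0/(15000M)$. The partition then contains at least $(1-\theta_0)\nu$ disjoint listed triples. This proves both the hardness and Property 3.
\end{proof}

\end{document}
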